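# Prior-uniform, Anytime-valid Prediction-Powered Inference under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes-assisted confidence sequences use a prior to shorten anytime-valid intervals. Kilian, Cortinovis and Caron proved their asymptotic validity for a fixed prior under $2+\delta$ moments, and left open the case of priors that depend on the start time $m$. Assuming only a finite variance, we determine the miscoverage probability up to an error that vanishes uniformly over priors on the mean. Under four moments, the worst-case excess over the nominal level has exact order $(m\log m)^{-1/2}$. The limit theorem extends to prediction-powered inference along every fixed arrival order of labelled and unlabelled data. It needs no union bound, and gives asymptotically shorter intervals when the two samples have comparable sizes.

## 1 Introduction

When labels are expensive and arrive one at a time, an analyst would like to supplement them with machine predictions, and to stop once the answer is precise enough. Prediction-powered inference (PPI) [1] allows the first, and confidence sequences allow the second. Kilian, Cortinovis and Caron [2], henceforth KCC, combine the two, and use a prior to shorten the intervals when the predictor is believed to be accurate.

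Formally, let $(X,Y)$ be an input and its label, and let $\ell'_\theta$ be a subgradient of a convex loss. The target $\theta^\star\in\mathbb R$ is a zero of $g_\theta=\mathbb E[\ell'_\theta(X,Y)]$. A predictor $f$ splits this quantity as
$$g_\theta=m_\theta+\Delta_\theta,\qquad m_\theta=\mathbb E[\ell'_\theta(X,f(X))].$$
Unlabelled inputs suffice to estimate $m_\theta$, while the rectifier $\Delta_\theta$ is a mean that is expected to be small.

The main result of KCC [2, Theorems 3 and 5] concerns i.i.d. data with mean $\mu$, variance $\sigma^2$ and $2+\delta$ moments. For a fixed continuous prior density, positive near $\mu/\sigma$, their intervals approximate an exact confidence sequence and satisfy
$$\liminf_{m\to\infty}\Pr(\mu\in\mathcal C^{\mathtt{BA}}_{\alpha,t}\text{ for all }t\ge m)\ge1-\alpha.\tag{1}$$
For PPI, they add an interval for $\Delta_\theta$ to one for $m_\theta$, assuming that the ratio of the sample sizes converges at a polynomial rate.

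With a fixed prior, the half-width is asymptotic to $\sigma\sqrt{\log t/t}$. By the law of the iterated logarithm, the limit in (1) is therefore one, whatever $\alpha$ is. The level matters only when the prior remains informative at the sample sizes being monitored, as it does under the tuning in [2, §S6.4]. This requires the prior to vary with $m$, a question raised in [2, §7].

We answer this question with guarantees that are uniform over priors.

- For priors on the mean, a finite variance suffices, and the miscoverage has an explicit approximation (Theorem 1).
- For KCC's priors on $\mu/\sigma$, the same holds uniformly over densities that are unimodal at zero. Over all priors it fails, even for Gaussian data (Theorem 2).
- Under $2+\delta$ moments there is a finite-sample bound, whose order is optimal under four moments (Theorem 3).
- For PPI, a single interval is valid uniformly over priors and arrival orders, again under finite variance (Theorem 4).

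Section 2 discusses earlier work, and Section 3 treats i.i.d. means. Section 4 gives a strong coupling for control-variate estimators, which Section 5 applies to PPI. Section 6 lists limitations. All proofs of the theorems are in the Supplement.

## 2 Related Work

Robbins and Siegmund [3] computed Brownian crossing probabilities for mixture boundaries, and proved an invariance principle for rescalings of a fixed boundary with known variance. Pace and Salvan [4] apply mixtures to a normal approximation of an estimator, as we do. Delayed-start guarantees with estimated variance are known for Gaussian mixtures centred at the null [5, 6] and for boundaries of fixed shape [7]. Results for particular mixtures have been made uniform over distributions under $2+\delta$ moments [8, 9], and extended to time series [10]. Ge and Liu [10] also observe that statements such as (1) may hold regardless of the level. To our knowledge, no earlier result is uniform over all mixing distributions or identifies the order of the worst-case error.

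Under finite variance, strong couplings are in general too coarse for boundaries of iterated-logarithm size. Einmahl [11] and Dierickx and Einmahl [12], building on Feller's double truncation, use truncated variances and require accuracy only when the sums are large. See also [13] for self-normalised sums. We borrow this idea; our version also controls the sample covariance and is uniform over laws. Our finite-sample bound uses a self-normalised supermartingale in the spirit of [14]. The matching lower bound weighs skewness against overshoot, as in [15].

The estimator of Section 4 is due to Zhang, Brown and Cai [16], and indexing a two-sample statistic by its variance goes back at least to [17]. Priors on the rectifier were proposed in [18]. Csillag et al. [19] give exact sequential PPI under boundedness conditions and randomised labelling.

## 3 Bayes-assisted confidence sequences, uniformly over priors

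We first define the intervals and their Gaussian benchmark, and then compare the two. Throughout, $\alpha\in(0,1)$ is fixed.

### 3.1 Background

Let $\phi_v$ be the $\mathcal N(0,v)$ density. A *prior* is any probability measure $\Pi$ on $\mathbb R$, and we write $\eta_v(z)=\int\phi_v(z-x)\Pi(dx)$. For an estimate $z$ with variance $v$, the method of mixtures gives
$$\mathcal C_\alpha(z,v;\Pi)=\{\mu:\phi_v(z-\mu)\ge\alpha\eta_v(z)\}=\left[z\pm\sqrt{v\log\frac1{2\pi v\alpha^2\eta_v(z)^2}}\right].\tag{2}$$
For $v=0$ we take the set $\{z\}$. Define
$$\Psi_\alpha(v,\mu,\Pi)=\int\min\{\phi_v(z-\mu),\ \alpha\eta_v(z)\}\,dz\ \le\ \alpha .$$
If $\Pi(\{\mu\})=0$, this is the miscoverage of (2) for Brownian data monitored from variance $v$ onwards (Lemma S1).

**Definition 1 (Regular family).** A family of laws on $\mathbb R$ with finite positive variances is *regular* if $(Y-\mu)^2/\sigma^2$ is uniformly integrable over it. A family of laws on $\mathbb R^2$ is regular if both marginal families are regular and the correlations are bounded away from $\pm1$.

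Every single law with finite, nonsingular covariance forms a regular family. Regularity does not restrict means or scales, so it allows rectifiers of order $1/\sqrt m$.

### 3.2 Prior-uniform miscoverage

Let $(Y_t)$ be i.i.d. with law $P$. Write $\overline Y_t$ and $\widehat\sigma_t^2$ for the sample mean and the unbiased sample variance. For $m\ge2$, set
$$\mathrm{err}_m(P,\Pi)=\Pr\big(\mu\notin\mathcal C_\alpha(\overline Y_t,\widehat\sigma_t^2/t;\Pi)\text{ for some }t\ge m\big).$$

**Theorem 1 (Prior-uniform miscoverage, i.i.d. case).** For every regular family $\mathcal P$ there is a sequence $r_m\to0$ such that, for all $P\in\mathcal P$ and all priors $\Pi$,
$$\mathrm{err}_m(P,\Pi)\le\Psi_\alpha(\sigma^2/m,\mu,\Pi)+r_m\le\alpha+r_m.$$
If $\Pi(\{\mu\})=0$, then also $\mathrm{err}_m(P,\Pi)\ge\Psi_\alpha(\sigma^2/m,\mu,\Pi)-r_m$.

The prior may thus depend arbitrarily on $m$ and on independent data. For $\Pi=\mathcal N(\mu,\tau^2)$ with $m\tau^2/\sigma^2\to0$, we have $\Psi_\alpha\to\alpha$. Hence
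$$\lim_{m\to\infty}\ \sup_\Pi\ \mathrm{err}_m(P,\Pi)=\alpha$$
for every $P$ with finite positive variance.

KCC place their prior density $\pi$ on $\mu/\sigma$. Their interval $\mathcal C^{\mathtt{BA}}_{\alpha,t}$ is $\mathcal C_\alpha(\overline Y_t,\widehat\sigma_t^2/t;\Pi_t)$, where $\Pi_t$ is the law of $\widehat\sigma_tx$ for $x\sim\pi$. Let $\mathrm{err}^{\mathtt{BA}}_m(P,\pi)$ be its miscoverage from time $m$ onwards.

**Theorem 2 (Priors on the standardised mean).**

(i) Let $\mathcal P$ be regular and $C_\star<\infty$. Uniformly over $P\in\mathcal P$ and over densities satisfying $\sup_x|x|\pi(x)\le C_\star$,
$$\mathrm{err}^{\mathtt{BA}}_m(P,\pi)-\Psi_\alpha(1/m,\mu/\sigma,\pi)\to0 .$$

(ii) If $P=\mathcal N(\mu,1)$ with $\mu\ne0$, then for every $m\ge2$,
$$\lim_{\tau\to0}\mathrm{err}^{\mathtt{BA}}_m\big(P,\mathcal N(\mu,\tau^2)\big)=1.$$

Every density that is unimodal at zero satisfies (i) with $C_\star=1$. This includes the Gaussian, Laplace and Student priors of KCC's experiments, at all scales. Part (ii) shows that some restriction is necessary, and explains why Theorem 1 places the prior on $\mu$ itself.

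### 3.3 Finite-sample Type-I error control

Under the moment assumption of KCC, the upper bound can be quantified.

**Theorem 3 (Worst-case excess error).**

(i) Suppose that $\mathbb E|Y_1-\mu|^{2+\delta}\le\beta\sigma^{2+\delta}$ with $\sigma>0$ and $0<\delta\le2$, and let $\gamma=\delta/(2+\delta)$. There is $C=C(\alpha,\beta,\delta)$ such that, for all $m\ge2$ and all priors,
$$\mathrm{err}_m(P,\Pi)\le\min\left\{\Psi_\alpha(\sigma^2/m,\mu,\Pi)+\frac C{m^\gamma},\ \ \alpha+\frac C{(m\log m)^\gamma}\right\}.$$

(ii) Let $P$ be Bernoulli with mean $1-q$, where $q>0$ and $(1-2q)\log(1/\alpha)>6q$. There is $c>0$ such that, for all large $m$,
$$\sup_\Pi\mathrm{err}_m(P,\Pi)\ge\alpha+\frac c{\sqrt{m\log m}}.$$

Under four moments, $\gamma=1/2$ and the two bounds match. The order $(m\log m)^{-1/2}$ cannot be improved even for bounded data. It is smaller than the Berry–Esseen order because a prior that tends to cause misses soon after time $m$ has already lost part of its error budget before monitoring starts.

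## 4 Control variates: strong coupling under finite variance

Let $(U_i,V_i)$ be i.i.d. pairs with variances $\sigma_U^2,\sigma_V^2$ and correlation $\rho$. Let $(\widetilde U_i)$ be an independent i.i.d. sequence distributed as $U_1$. The goal is to estimate $g=\mathbb E V_1$.

A *schedule* is a deterministic sequence $(n_t)$ with $n_0=0$, increments in $\{0,1\}$ and $n_t\to\infty$. At time $t$, the first $n_t$ pairs and the first $t-n_t$ variables $\widetilde U_i$ have been seen. Let $t_m=\min\{t:n_t=m\}$. Schedules include a large initial unlabelled pool, irregular batches, and ratios $n_t/t$ with no limit.

Write $n=n_t$. Let $\overline U_n,\overline V_n,\widehat\sigma_U^2,\widehat\sigma_V^2$ be the sample means and variances of the pairs. Let $\widehat\lambda$ be the least-squares slope of $V$ on $U$, set to zero if undefined, and let $\overline U^{\rm all}_t$ average all $t$ values of $U$ and $\widetilde U$. Define
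$$\widehat g_t=\overline V_n-\widehat\lambda(\overline U_n-\overline U_t^{\rm all}),\qquad
\widehat v_t=\frac{\widehat\sigma_V^2-\widehat\lambda^2\widehat\sigma_U^2}{n}+\frac{\widehat\lambda^2\widehat\sigma_U^2}{t}.\tag{3}$$
The population counterpart of $\widehat v_{t_m}$ is $v_m^\circ=\sigma_V^2\{(1-\rho^2)/m+\rho^2/t_m\}$.

**Proposition 1 (Weighted coupling).** For every regular family on $\mathbb R^2$ there is $\kappa_m\to0$ with the following property. For every law in the family and every schedule, the data can be constructed together with a standard Brownian motion $B$ and deterministic $v_t\downarrow0$, such that $|v_{t_m}/v_m^\circ-1|\le\kappa_m$ and, with probability at least $1-\kappa_m$,
$$\sup_{t\ge t_m}\ \sup_{v\in[v_{t+1},v_t]}\left(1+\frac{|B(v)|}{\sqrt v}\right)^4\left(\frac{|\widehat g_t-g-B(v)|}{\sqrt v}+\left|\frac{\widehat v_t}v-1\right|\right)\le\kappa_m.\tag{4}$$

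The error in (4) is weighted by the current size of the Gaussian process, in place of a deterministic logarithm. The $v_t$ are built from truncated moments, which the sample variance tracks more closely than it tracks the true variance.

## 5 Prior-uniform, prediction-powered inference

We now combine the interval (2) with the estimator (3).

**Theorem 4 (Prior-uniform miscoverage, any schedule).** For every regular family on $\mathbb R^2$ there is $r_m\to0$ such that, for every law in the family, every schedule and every prior,
$$\Pr\big(g\notin\mathcal C_\alpha(\widehat g_t,\widehat v_t;\Pi)\text{ for some }t\ge t_m\big)\le\Psi_\alpha(v_m^\circ,g,\Pi)+r_m\le\alpha+r_m.$$
If $\Pi(\{g\})=0$, the probability is also at least $\Psi_\alpha(v_m^\circ,g,\Pi)-r_m$.

For PPI, take $U=\ell'_\theta(X,f(X))$ and $V=\ell'_\theta(X,Y)$, and write $\widehat g_{\theta,t},\widehat v_{\theta,t}$ for (3). To use a prior on the rectifier, set aside a pilot sample of *unlabelled* inputs and estimate $m_\theta$ from it. Let $\Pi_\theta$ be the rectifier prior shifted by this estimate. It may also be widened to reflect the pilot's error. Set
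$$\mathcal C^{\rm pp}_t=\{\theta:0\in\mathcal C_\alpha(\widehat g_{\theta,t},\widehat v_{\theta,t};\Pi_\theta)\}.$$

**Corollary 1.** If the law of $(U,V)$ at $\theta^\star$ ranges over a regular family, then for every schedule, rectifier prior and pilot size,
$$\Pr(\theta^\star\in\mathcal C_t^{\rm pp}\text{ for all }t\ge t_m)\ge1-\alpha-r_m.$$

This is Theorem 4 at $\theta^\star$, applied conditionally on the pilot.

To compare widths, fix $\theta$, the pilot, and a prior with a continuous positive density. Suppose, as KCC do, that the ratio of labelled to unlabelled sample sizes has a limit $r$, and let $0<r\le1$. Let $\lambda$ be the population slope and $\sigma_R^2=\mathrm{var}(V-\lambda U)>0$. The marginal density in (2) then converges to a positive limit. Our half-width for $g_\theta$, and that of Bayes-assisted PPI++ in [2, §5.2], are therefore almost surely asymptotic to $\sqrt{\log n/n}$ times, respectively,
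$$w=\sqrt{\sigma_R^2+\tfrac r{1+r}\lambda^2\sigma_U^2},\qquad w_{\rm KCC}=\sqrt{\sigma_R^2+r(\lambda-1)^2\sigma_U^2}+\sqrt r\,\sigma_U.$$
The strict triangle inequality gives $w\le(\sigma_R^2+r\lambda^2\sigma_U^2)^{1/2}<w_{\rm KCC}$. For example, $r=\lambda=1$ and $\sigma_U=2\sigma_R$ give $w_{\rm KCC}/w=\sqrt3$. The gain comes from pooling the predictions and from avoiding the sum of two intervals.

## 6 Discussion

Bayes assistance can be justified for all priors on the mean at once, under a finite variance alone. Several questions remain. Theorem 3 concerns one sample and priors on the mean, and we do not claim that its exponent is optimal for $\delta<2$. Theorem 4 extends by conditioning to schedules independent of the data, but does not cover data-dependent labelling. The gain in the leading width constant disappears as $r\to0$, and a small pilot gives a noisy prior centre. Finally, we treat only scalar targets and report no experiments.

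## References

1. A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic. Prediction-powered inference. *Science*, 2023.
2. V. Kilian, S. Cortinovis and F. Caron. Anytime-valid, Bayes-assisted, prediction-powered inference. *NeurIPS*, 2025. arXiv:2505.18000.
3. H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.
4. L. Pace and A. Salvan. Likelihood, replicability and Robbins' confidence sequences. *Int. Stat. Rev.*, 2020.
5. I. Waudby-Smith, D. Arbour, R. Sinha, E. Kennedy and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.*, 2024.
6. A. Bibaut, N. Kallus and M. Lindon. Near-optimal, near-calibrated, non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.
7. F. Gnettner and C. Kirch. A new and flexible class of sharp asymptotic time-uniform confidence sequences. *Statist. Probab. Lett.*, 2025.
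8. I. Waudby-Smith, E. Kennedy and A. Ramdas. Distribution-uniform anytime-valid sequential inference. arXiv:2311.03343.
9. B. Chugg, E. Gauthier, M. Jordan, A. Ramdas and I. Waudby-Smith. Post-hoc large-sample statistical inference. arXiv:2603.08002.
10. M. Ge and Y. Liu. Time-uniform dependent central limit theory. arXiv:2610.29288.
11. U. Einmahl. The Darling–Erdős theorem for sums of i.i.d. random variables. *Probab. Theory Related Fields*, 1989.
12. G. Dierickx and U. Einmahl. A general Darling–Erdős theorem in Euclidean space. arXiv:1608.04549.
13. M. Csörgő, B. Szyszkowicz and Q. Wang. Darling–Erdős theorem for self-normalized sums. *Ann. Probab.*, 2003.
14. V. de la Peña, M. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.
15. D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*, 1979.
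16. A. Zhang, L. Brown and T. Cai. Semi-supervised inference: general theory and estimation of means. *Ann. Statist.*, 2019.
17. H. Robbins and D. Siegmund. Sequential tests involving two populations. *J. Amer. Statist. Assoc.*, 1974.
18. S. Cortinovis and F. Caron. FAB-PPI: frequentist, assisted by Bayes, prediction-powered inference. *ICML*, 2025.
19. D. Csillag, C. Struchiner and G. Goedert. Prediction-powered e-values. *ICML*, 2025.
20. F. Götze and A. Zaitsev. Rates of approximation in the multidimensional invariance principle for sums of i.i.d. random vectors with finite moments. *Zap. Nauchn. Sem. POMI* 368, 2009. Restated as Theorem 2 of arXiv:1203.5695.
21. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

---

# Supplement

Section S1 collects known results, Section S2 proves two lemmas, and Section S3 proves the results of the main text. Constants $C$ and $O(\cdot)$ terms may depend on $\alpha$, $C_\star$ and the family of laws. They never depend on the prior, the schedule or the particular law. We write $a\wedge b=\min(a,b)$.

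## S1 Additional background

### S1.1 Partial sums

**Theorem S1 (Götze and Zaitsev [20]).** Let $\xi$ be a centred random vector in $\mathbb R^2$ with identity covariance and finite third moment. For every $n$, one can construct i.i.d. copies $\xi_1,\dots,\xi_n$ and i.i.d. standard Gaussian vectors $G_1,\dots,G_n$ such that, with an absolute constant $C$,
$$\mathbb E\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-G_i)\Big|^3\le Cn\,\mathbb E|\xi|^3.$$

We also use the usual maximal inequalities and three classical bounds for independent centred real variables [21].

- Rosenthal: for $q\ge2$, $\mathbb E|\sum\xi_i|^q\le C_q\{\sum\mathbb E|\xi_i|^q+(\sum\mathbb E\xi_i^2)^{q/2}\}$.
- von Bahr–Esseen: for $1\le q\le2$, $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$.
- Berry–Esseen: for i.i.d. variables of unit variance and $0<s\le1$, the Kolmogorov distance between $n^{-1/2}\sum_{i\le n}\xi_i$ and $\mathcal N(0,1)$ is at most $Cn^{-s/2}\mathbb E|\xi_1|^{2+s}$.

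### S1.2 Method of mixtures

Let $H$ be the law of $x-\mu$ under $\Pi$, and put
$$M(d,v)=\frac{\eta_v(\mu+d)}{\phi_v(d)}=\int e^{(hd-h^2/2)/v}H(dh).$$
For $v>0$, the interval $\mathcal C_\alpha(z,v;\Pi)$ misses $\mu$ exactly when $\alpha M(z-\mu,v)>1$. If $Z$ is standard normal, then $\Psi_a(v,\mu,\Pi)=\mathbb E[1\wedge aM(\sqrt vZ,v)]$.

**Lemma S1 (Robbins and Siegmund [3]).** For $a,v_0>0$,
$$\Pr\Big(\sup_{0<v\le v_0}aM(B(v),v)>1\Big)\le\Psi_a(v_0,\mu,\Pi),$$
with equality if $\Pi(\{\mu\})=0$.

*Proof.* The process $W(u)=uB(1/u)$ is a Brownian motion, so $M(B(1/u),1/u)=\int e^{hW(u)-h^2u/2}H(dh)$ is a continuous nonnegative martingale. Ville's inequality, applied conditionally at time $1/v_0$, gives the bound.

Since $W(u)/u\to0$, the integral over $|h|>\epsilon$ tends to zero. By Fatou's lemma, the martingale's limit has mean at most $H([-\epsilon,\epsilon])$ for every $\epsilon>0$. If $H(\{0\})=0$, the limit is thus zero, and optional stopping gives equality. ∎

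Directly from the definition, $|\Psi_a-\Psi_{a'}|\le|a-a'|$ and
$$|\Psi_a(v,\mu,\Pi)-\Psi_a(v',\mu',\Pi)|\le\|\phi_v(\cdot-\mu)-\phi_{v'}(\cdot-\mu')\|_1+a\|\phi_v-\phi_{v'}\|_1.\tag{S1}$$

## S2 Secondary results

### S2.1 Stability of mixtures

The following lemma provides the uniformity over priors.

**Lemma S2.** Let $f_0(x)=zx-x^2/2$ and $f_1(x)=c_0+c_1x-c_2x^2/2-c_3|x|^p$, with $c_3\ge0$ and $2\le p\le3$. Put $\varepsilon=|c_0|+|c_1-z|+|c_2-1|+c_3$. For every probability measure $G$ and every $a\in(0,1]$,
$$\Big|1\wedge a\!\int e^{f_1}dG-1\wedge a\!\int e^{f_0}dG\Big|\le C\varepsilon(1+|z|)^3,$$
where $C$ is absolute.

*Proof.* We may assume $\varepsilon\le1/2$. Then $|f_1-f_0|\le\varepsilon(1+|x|)^3$, and both functions are at most $-x^2/8$ when $|x|\ge8(1+|z|)$. Considering this region and its complement separately gives, for $i=0,1$,
$$e^{f_i}-e^{f_{1-i}}\le\varepsilon(1+|x|)^3e^{f_i}\le r(e^{f_i}+1),\qquad r=C\varepsilon(1+|z|)^3.$$
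Hence $\int e^{f_{1-i}}dG\ge(1-r)\int e^{f_i}dG-r$. For $r\le1$, the two truncated quantities therefore differ by at most $2r$. For $r>1$ there is nothing to prove. ∎

### S2.2 Coupling sums and sample covariances

Consider a family of centred laws on $\mathbb R^2$ with identity covariance and uniformly integrable $|\xi|^2$. Let $(\xi_i)$ and $(\widetilde\xi_i)$ be independent i.i.d. sequences from one such law, with partial sums $S_n,\widetilde S_n$. Let $\widehat\Sigma_n$ be the sample covariance of $\xi_1,\dots,\xi_n$. Put $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $j(n)=\lfloor\log_2n\rfloor$.

For independent standard Gaussian random walks $W,\widetilde W$ in $\mathbb R^2$, define
$$\zeta_j=1+\sup_{k\ge0}\frac{2^{-k/2}\max_{n<2^{k+1}}(|W_n|+|\widetilde W_n|)}{1+|k-j|}.$$
Then
$$\zeta_k\le(1+|k-j|)\zeta_j,\qquad\sup_j\mathbb E\zeta_j^q<\infty\quad\text{for all }q>0.\tag{S2}$$
For the second claim, take $q\ge2$, bound the $q$th power of the supremum by a sum, and use Doob's inequality.

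Call a nonnegative random sequence $(e_j)$ *negligible* if, uniformly over the family, each $e_j$ is tight and $\sup_{j\ge J}\zeta_j^qe_j\to0$ in probability as $J\to\infty$, for every $q$. Negligibility is preserved by sums, products and multiplication by $\zeta_j$. It is also preserved by the smoothing
$$e_j\mapsto\sum_{k\ge0}2^{-|k-j|/4}e_k.\tag{S3}$$
Indeed, by (S2), $\zeta_j^q$ times this sum is at most $C_q\sum_k2^{-|k-j|/8}\zeta_k^qe_k$. The terms beyond a large fixed index contribute little, and the finitely many others are tight with weights tending to zero.

**Lemma S3.** One can construct $W,\widetilde W$ jointly with the data, deterministic lower-triangular matrices $\Gamma_j$, and a negligible sequence $e_j\ge2^{-j/8}$, such that $\|\Gamma_j-I\|\le1/2$, $\Gamma_j\to I$ uniformly over the family, and, for $j\ge1$ and $k\ge0$,

(a) $\max_{n<2^{j+1}}(|S_n-\Gamma_jW_n|+|\widetilde S_n-\Gamma_j\widetilde W_n|)\le2^{j/2}e_j$;

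(b) $\max_{n\in I_j}\|\widehat\Sigma_n-\Gamma_j\Gamma_j^\top\|\le e_j$;

(c) $\max\{e_k,\|\Gamma_k-\Gamma_j\|\}\le2^{|k-j|/4}e_j$.

*Proof. Step 1: truncation.* Let $\psi(y)=\min(y^{5/2},y^{3/2})$, and set
$$\epsilon_j=2^{-j/4}+2^j\mathbb E\psi(2^{-j/2}|\xi|),\qquad c_j=2^{j/2}\epsilon_j^{1/5}.$$
Summing geometric series gives $\sum_{j\ge J}2^j\psi(2^{-j/2}x)\le Cx^2(1\wedge2^{-J/4}x^{1/2})$. By uniform integrability,
$$\sum_{j\ge J}\epsilon_j\to0\quad\text{uniformly over the family.}\tag{S4}$$
Moreover, $2^{-1/4}\le\epsilon_{j+1}/\epsilon_j\le2^{1/4}$, so $c_j\le c_{j+1}\le2c_j$. Also $c_j\ge2^{9j/20}$.

For $a,y>0$, Markov's inequality gives $\Pr(\zeta_j^q\epsilon_j^a>y)\le\epsilon_jy^{-1/a}\mathbb E\zeta_j^{q/a}$. By (S2) and (S4), the sequence $(\epsilon_j^a)$ is negligible.

When $\epsilon_j\le1$, the definition of $\psi$ gives, for $0<y\le1$,
$$\begin{gathered}2^j\Pr(|\xi|>y2^{j/2})\le\epsilon_jy^{-5/2},\\
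2^{j/2}\mathbb E[|\xi|;|\xi|>c_j]\le\epsilon_j^{7/10},\qquad2^{-j/2}\mathbb E[|\xi|^3;|\xi|\le c_j]\le\epsilon_j^{11/10}.\end{gathered}\tag{S5}$$
In particular, $p_j=\Pr(|\xi|>c_j)\le2^{-j}\epsilon_j^{1/2}$. Let $\mu_j,\Sigma_j$ be the mean and covariance of $\xi$ given $|\xi|\le c_j$. For large $j$, we have $2^{j/2}|\mu_j|\le2\epsilon_j^{7/10}$ and
$$\|\Sigma_j-\mathbb E[\xi\xi^\top;|\xi|\le c_j]\|\le C\epsilon_j^{1/2},\qquad\mathbb E[|\xi|^2;c_j<|\xi|\le c_{j+1}]\le4c_j^2p_j\le4\epsilon_j^{1/2}.$$
Thus $\Sigma_j\to I$ uniformly, and $\|\Sigma_{j+1}-\Sigma_j\|\le C\epsilon_j^{1/2}$.

Fix a large $J_0$ depending only on the family. Let $\Gamma_j$ be the Cholesky factor of $\Sigma_j$ for $j\ge J_0$, and $I$ otherwise. The Cholesky map is Lipschitz near $I$, so summing increments yields
$$\|\Gamma_k-\Gamma_j\|\le C2^{|k-j|/8}\epsilon_j^{1/2}.\tag{S6}$$

*Step 2: construction.* We treat different blocks, and the two sequences, independently. For $j<J_0$, take the Gaussian increments $G_i$, $i\in I_j$, independent of the data.

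For $j\ge J_0$, let $\xi_i'$, $i\in I_j$, be i.i.d. with the law of $\xi$ given $|\xi|\le c_j$. Couple $\Gamma_j^{-1}(\xi_i'-\mu_j)$ with $G_i$ by Theorem S1. Independently, draw Bernoulli($p_j$) variables $\chi_i$, and vectors $\xi_i''$ with the law of $\xi$ given $|\xi|>c_j$. Then $\xi_i=(1-\chi_i)\xi_i'+\chi_i\xi_i''$ are i.i.d. with the required law. Define
$$d_j=\max_{n\in I_j}\Big\{2^{-j/2}\Big|\sum_{i=2^j}^n(\xi_i-\Gamma_jG_i)\Big|+2^{-j}\Big\|\sum_{i=2^j}^n(\xi_i\xi_i^\top-\Gamma_j\Gamma_j^\top)\Big\|\Big\}.$$
Each $d_j$ has bounded mean over the family, so is tight.

For $j\ge J_0$, define $d_j'$ in the same way from the $\xi_i'$. Apply Theorem S1 to its first sum and Kolmogorov's inequality to its second. By (S5), $2^{-j/2}\mathbb E|\xi_i'|^3$ and $2^{-j}\mathbb E|\xi_i'|^4$ are at most $2\epsilon_j^{11/10}$. Together with the bound on $\mu_j$, this gives
$$\Pr(d_j'>C\epsilon_j^{1/30})\le C\epsilon_j.$$
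Next, $d_j\le d_j'+2Q_j+2Q_j^2$, where $Q_j=2^{-j/2}\sum_{i\in I_j}\chi_i|\xi_i''|$. If $Q_j>y$, then either at least two $\chi_i$ equal one or some $|\xi_i|$ exceeds $y2^{j/2}$. For $y\le1$, therefore,
$$\Pr(Q_j>y)\le(2^jp_j)^2+\epsilon_jy^{-5/2}\le2\epsilon_jy^{-5/2}.$$
By construction, $Q_j$ is independent of both Gaussian walks. Conditioning on them gives
$$\Pr(\zeta_j^qQ_j>y)\le2\epsilon_jy^{-5/2}\mathbb E\zeta_j^{5q/2}.$$
By (S4) and a union bound, $(d_j)$ is negligible.

*Step 3: summing over blocks.* For $n<2^{j+1}$, (S2) and (S6) give
$$\frac{|S_n-\Gamma_jW_n|}{2^{j/2}}\le\sum_{k\le j}2^{(k-j)/2}\big(d_k+2\zeta_k\|\Gamma_k-\Gamma_j\|\big)\le\sum_{k\le j}2^{(k-j)/2}d_k+C\zeta_j\epsilon_j^{1/2}=:e_j'.$$
The sequence $(e_j')$ is negligible, and the same argument applies to $\widetilde S$.

For $n\in I_j$, summing the second part of $d_k$ similarly gives $\|n^{-1}\sum_{i\le n}\xi_i\xi_i^\top-\Gamma_j\Gamma_j^\top\|\le Ce_j'$. Centring and dividing by $n-1$ change the matrix by at most $C2^{-j}(\zeta_j+e_j')^2$, which is negligible.

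Add these bounds and a large multiple of $\epsilon_j^{1/2}\ge2^{-j/8}$, and let $(e_j)$ be the result of applying (S3). Then (a) and (b) hold, and (c) follows from the smoothing and (S6). ∎

## S3 Proofs

### S3.1 Proof of Proposition 1

After shifting and scaling, $U$ and $V$ have mean zero and variance one. Write $(U_i,V_i)^\top=\Lambda\xi_i$, where $\Lambda$ is the Cholesky factor of their covariance, and let $\widetilde U_i$ be the first coordinate of $\widetilde\xi_i$. By regularity, Lemma S3 applies. Write
$$\Lambda\Gamma_j=\begin{pmatrix}s_j&0\\b_j&a_j\end{pmatrix}.$$
The entries are bounded, and $s_j,a_j$ are bounded away from zero. Also $a_j^2\to1-\rho^2$ and $b_j\to\rho$, uniformly. We work on the event that $\sup_{j\ge j(m)}e_j$ is below a small constant. Its probability tends to one uniformly, and it does not depend on the schedule.

*Step 1: linearisation.* Put
$$A_n=W_{n,2}/n,\qquad A_t'=(W_{n_t,1}+\widetilde W_{t-n_t,1})/t.$$
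Since the schedule is deterministic, these are the running means of two independent sequences of i.i.d. standard normal variables.

Fix $t\ge t_m$, and write $n=n_t$, $j=j(n)$ and $k=j(t)\ge j$. By (S2),
$$|W_i|/i+|A_i'|\le C2^{-l/2}(1+l-j)\zeta_j\qquad(i\in I_l,\ l\ge j).\tag{S7}$$
By parts (a) and (c) of Lemma S3, the following hold up to errors $O(e_j/\sqrt n)$:
$$\overline U_n=s_jW_{n,1}/n,\qquad\overline V_n=b_jW_{n,1}/n+a_jA_n,\qquad\overline U_t^{\rm all}=s_kA_t'.$$
Part (b) gives $\widehat\lambda=b_j/s_j+O(e_j)$, so $\widehat\lambda s_k=b_k+O(2^{(k-j)/4}e_j)$ by (c). Substituting into (3), and using (S7) and (b), we obtain
$$\widehat g_t=a_jA_n+b_kA_t'+O(e_j\zeta_j/\sqrt n),\qquad\widehat v_t=a_j^2/n+b_k^2/t+O(e_j/n).\tag{S8}$$

*Step 2: a Brownian motion.* The differences $A_i-A_{i+1}$ and $A_i'-A_{i+1}'$ are jointly Gaussian and uncorrelated, hence independent. Each has variance $1/\{i(i+1)\}$. For $t\ge t_1$, define
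$$D_t=\sum_{i\ge n_t}a_{j(i)}(A_i-A_{i+1})+\sum_{i\ge t}b_{j(i)}(A_i'-A_{i+1}'),\qquad v_t=\mathrm{var}(D_t).$$
Then $\mathrm{cov}(D_t,D_{t'})=v_t\wedge v_{t'}$. Interpolating by independent Brownian bridges gives a Brownian motion with $B(v_t)=D_t$. From the definition, $v_t\asymp1/n_t$ and $0\le v_t-v_{t+1}\le Cv_t^2$. Also $v_{t_m}/v_m^\circ\to1$ uniformly.

Summation by parts gives
$$D_t-a_jA_n-b_kA_t'=\sum_{l>j}(a_l-a_{l-1})A_{2^l}+\sum_{l>k}(b_l-b_{l-1})A'_{2^l}.$$
By (c) and (S7), this is $O(e_j\zeta_j/\sqrt n)$. Part (c) also gives $v_t=a_j^2/n+b_k^2/t+O(e_j/n)$. Hence (S8) becomes
$$\widehat g_t=B(v_t)+O(e_j\zeta_j\sqrt{v_t}),\qquad\widehat v_t/v_t=1+O(e_j).$$

*Step 3: intermediate times.* Doob's inequality with fourth moments gives
$$\begin{aligned}\sum_{t\ge t_m}\Pr\Big(\sup_{v\in[v_{t+1},v_t]}|B(v)-B(v_t)|>v_t^{5/8}\Big)&\le\sum_{t\ge t_m}\frac{3(v_t-v_{t+1})^2}{v_t^{5/2}}\\&\le C\sum_{t\ge t_m}\frac{v_t-v_{t+1}}{\sqrt{v_t}}\le C\sqrt{v_{t_m}}.\end{aligned}\tag{S9}$$
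Outside these events, for $v\in[v_{t+1},v_t]$, both $|B(v)-B(v_t)|/\sqrt v$ and $|v/v_t-1|$ are $O(2^{-j/8})=O(e_j)$. Moreover, $|B(v)|/\sqrt v\le C\zeta_j$. The left side of (4) is thus at most $C\sup_{j\ge j(m)}\zeta_j^5e_j$, which tends to zero in probability uniformly. ∎

### S3.2 Proofs of Theorems 1 and 4

We begin with Theorem 4, and define $M$ with $\mu=g$. On the event (4), apply Lemma S2 with
$$x=\frac h{\sqrt v},\quad z=\frac{B(v)}{\sqrt v},\quad c_1=\frac{\sqrt v\,(\widehat g_t-g)}{\widehat v_t},\quad c_2=\frac v{\widehat v_t},\quad c_0=c_3=0.$$
For large $m$ and $r=C\kappa_m<1$, this gives
$$|1\wedge aM(\widehat g_t-g,\widehat v_t)-1\wedge aM(B(v),v)|<r$$
for all priors, all $a\in(0,1]$, all $t\ge t_m$ and all $v\in[v_{t+1},v_t]$.

Let $M^*=\sup_{v\le v_{t_m}}M(B(v),v)$. Taking $a=\alpha$, a miss implies $\alpha M^*>1-r$. Taking $a=\alpha(1-r)$, the event $\alpha(1-r)M^*>1$ implies a miss.

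By Lemma S1, the miscoverage is at most $\Psi_{\alpha/(1-r)}(v_{t_m},g,\Pi)+\kappa_m$. If $\Pi(\{g\})=0$, it is at least $\Psi_{\alpha(1-r)}(v_{t_m},g,\Pi)-\kappa_m$. Lipschitz continuity in the level and (S1) complete the proof.

Theorem 1 is the case $n_t=t$ and $V=Y$, with $U$ an independent standard normal variable. Then (3) reduces to $(\overline Y_t,\widehat\sigma_t^2/t)$. ∎

### S3.3 Proof of Theorem 2

By scaling, take $\sigma=1$. Put $T_t=\sqrt t(\overline Y_t-\mu)/\widehat\sigma_t$ and
$$F_t(z,\vartheta)=\int\exp\{z\sqrt t(x-\vartheta)-t(x-\vartheta)^2/2\}\,\pi(dx).$$
When $\widehat\sigma_t>0$, KCC's interval misses $\mu$ exactly when $\alpha F_t(T_t,\mu/\widehat\sigma_t)>1$.

**Part (i).** With $y=\sqrt t\vartheta+z$, we have $F_t=e^{z^2/2}\int e^{-(\sqrt tx-y)^2/2}\pi(x)dx$. On $|\sqrt tx|\ge|y|/2$ the density is at most $2C_\star\sqrt t/|y|$, and elsewhere the exponential is at most $e^{-y^2/8}$. The integral is therefore at most $1\wedge(C/|y|)$, whence
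$$F_t(z,\vartheta)\le\frac{C(1+|z|)e^{z^2/2}}{\sqrt t\,|\vartheta|}.\tag{S10}$$

Apply Lemma S3 to $Y_i-\mu$, paired with an independent normal coordinate. Let $s_j=(\Gamma_j)_{11}$ and $Z_t=W_{t,1}/\sqrt t$. With probability tending to one uniformly, for all $t\ge m$ and with $j=j(t)$,
$$\widehat\sigma_t=s_j+O(e_j),\qquad T_t=Z_t+O(e_j\zeta_j).$$
Set $\vartheta=\mu/s_l$, where $l=j(\lceil\mu^{-2}\rceil)$, and set $\vartheta=0$ if $\mu=0$. Fix a large $K$, and consider two ranges of $t\ge m$.

*Times with $t\mu^2\ge K$.* By Brownian scaling and the law of the iterated logarithm, $Z_t^2\le\frac14\log(t\mu^2)$ at all such times, except on an event whose probability vanishes as $K\to\infty$, uniformly in $\mu$. When also $|T_t-Z_t|\le1$, we have $T_t^2\le\frac12\log(t\mu^2)+2$. For large $K$, (S10) then makes both $F_t(T_t,\mu/\widehat\sigma_t)$ and $F_t(Z_t,\vartheta)$ less than one.

*Times with $t\mu^2<K$.* Take $m\ge K$. If $\mu\neq0$, then $t\mu^2\asymp2^{j-l}$, and Lemma S3(c) bounds $d=\sqrt t(\vartheta-\mu/\widehat\sigma_t)$ by
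$$|d|\le C2^{(j-l)/2+|j-l|/4}e_j\le C_Ke_j.$$
If $\mu=0$, then $d=0$. In the variable $x'=\sqrt t(x-\vartheta)$, the exponent of $F_t(T_t,\mu/\widehat\sigma_t)$ is $(x'+d)T_t-(x'+d)^2/2$. Lemma S2 yields, for $a\le1$,
$$|1\wedge aF_t(T_t,\mu/\widehat\sigma_t)-1\wedge aF_t(Z_t,\vartheta)|\le C_Ke_j\zeta_j^4.$$

Now write $W_{t,1}/t=B(1/t)$. The bound (S9) with $v_t=1/t$ and the argument of Section S3.2 give, uniformly,
$$\Pr(aF_t(Z_t,\vartheta)>1\text{ for some }t\ge m)=\Psi_a(1/m,\vartheta,\pi)+o(1).$$
Compare the miss events as in Section S3.2, and let $m\to\infty$ and then $K\to\infty$. This proves (i) with $\vartheta$ in place of $\mu$ in $\Psi_\alpha$.

It remains to exchange the two. If $m\mu^2<K$ and $\mu\ne0$, then $\sqrt m|\vartheta-\mu|\le\sqrt K|1/s_l-1|\to0$ uniformly, and (S1) applies. If $m\mu^2\ge K$, then by (S10) both values of $\Psi_\alpha$ are at most $\mathbb E[1\wedge\{C(1+|Z|)e^{Z^2/2}/\sqrt K\}]$. This vanishes as $K\to\infty$.

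**Part (ii).** First let $\pi$ be the point mass at $\mu$. Then
$$\log F_t(T_t,\mu/\widehat\sigma_t)=x_tT_t-x_t^2/2,\qquad x_t=\sqrt t\,\mu(1-1/\widehat\sigma_t).$$
The pair $(x_t,T_t)$ converges in law to independent centred normals with variances $\mu^2/2$ and $1$. The probability of a miss at time $t$ thus has a positive limit. Misses therefore occur infinitely often with positive probability, and hence almost surely by the Hewitt–Savage law.

At any fixed time, the statistic for the prior $\mathcal N(\mu,\tau^2)$ converges to that for the point mass as $\tau\to0$. Since a miss is a strict inequality, Fatou's lemma gives the claim. ∎

### S3.4 Proof of Theorem 3

Shift and scale the data and the prior so that $\mu=0$ and $\sigma=1$. Put $S_t=\sum_{i\le t}Y_i$, $Z_t=S_t/\sqrt t$ and $u_t=t^{-1}\sum_{i\le t}Y_i^2$.

**Part (i).** Constants depend only on $\alpha,\beta,\delta$, and it suffices to treat large $m$. Let $\tau$ be the first miss from time $m$ onwards, and write $\Psi=\Psi_\alpha(1/m,0,\Pi)$.

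*Step 1: an exact supermartingale.* Note that $2+2\gamma\le\min(3,2+\delta)$. For all real $y$, $e^{y-y^2/2}\le1+y+C|y|^{2+2\gamma}$. Hence $\mathbb Ee^{hY_1-h^2Y_1^2/2}\le\exp(C_0|h|^{2+2\gamma})$, and
$$N_t=\int\exp\{hS_t-th^2u_t/2-C_0t|h|^{2+2\gamma}\}\,\Pi(dh)$$
is a nonnegative supermartingale. Also define
$$L_t(s)=\int e^{hs-th^2/2}\Pi(dh),\qquad R_t=1\wedge\big\{C_1(1+|Z_t|)^6(|u_t-1|+t^{-\gamma})\big\}.$$
We have $|\widehat\sigma_t^2-1|\le2(1+Z_t^2)(|u_t-1|+1/t)$. For large $C_1$, this is at most $1/2$ whenever $R_t<1$. In that case, Lemma S2 with $x=h\sqrt t$ and $z=Z_t$ shows that any two of
$$1\wedge\alpha M(S_t/t,\widehat\sigma_t^2/t),\qquad1\wedge\alpha N_t,\qquad1\wedge\alpha L_t(S_t)$$
differ by at most $R_t$. In all cases, on $\{\tau<\infty\}$,
$$1\wedge\alpha N_\tau\ge1-R_\tau,\qquad\alpha L_\tau(S_\tau)\ge1-R_\tau.\tag{S11}$$

*Step 2: the remainder.* Let $p=1+\delta/4$, and let $E_n$ be the event that $|Y_i|\le\sqrt n$ for all $i<2n$. Then $\Pr(E_n^c)\le Cn^{-\delta/2}\le Cn^{-\gamma p}$.

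The variable $Y_1\mathbf 1\{|Y_1|\le\sqrt n\}$ has mean at most $n^{-1/2}$ in absolute value, and $q$th absolute moment at most $n^{q/2-1}$ for $q\ge2$. The inequalities of Section S1.1 and Doob's inequality give
$$\Big\|\mathbf 1_{E_n}\max_{n\le t<2n}|Z_t|\Big\|_q\le C_q,\qquad\Big\|\max_{n\le t<2n}|u_t-1|\Big\|_{1+\delta/2}\le Cn^{-\gamma}.\tag{S12}$$
Let $R_n^*=\max_{n\le t<2n}R_t$. Using Hölder's inequality on $E_n$, and $R_n^*\le1$ elsewhere, we get $\|R_n^*\|_p\le Cn^{-\gamma}$.

*Step 3: the first bound.* The process $1\wedge\alpha N_t$ is a supermartingale. Optional stopping and (S11) give
$$\Pr(\tau<\infty)\le\mathbb E[1\wedge\alpha N_m]+\mathcal E,\tag{S13}$$
where, by Hölder's inequality,
$$\mathcal E:=\mathbb E[R_\tau;\tau<\infty]\le C\sum_{n=m,2m,4m,\dots}n^{-\gamma}\Pr(n\le\tau<2n)^{1-1/p}.\tag{S14}$$
In particular, $\mathcal E\le Cm^{-\gamma}$.

The function $L_m$ is convex, so its sublevel sets are intervals. Integrating the Berry–Esseen bound over levels gives $\mathbb E[1\wedge\alpha L_m(S_m)]\le\Psi+Cm^{-\gamma}$. Since $\mathbb ER_m\le Cm^{-\gamma}$, we conclude that
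$$\Pr(\tau<\infty)\le\Psi+C_2m^{-\gamma}.$$

*Step 4: the logarithmic gain.* If $\alpha-\Psi\ge C_2m^{-\gamma}$, the miscoverage is at most $\alpha$. Otherwise, since $\mathbb EL_m(\sqrt mZ)=1$ for standard normal $Z$,
$$\mathbb E\big(\alpha L_m(\sqrt mZ)-1\big)_+=\alpha-\Psi<C_2m^{-\gamma}.\tag{S15}$$
Put $s^*=\sqrt{\gamma m\log m}$, and suppose that $\alpha L_m(s^*)\ge2$. As $L_m(0)\le1$, convexity gives $\alpha L_m\ge2$ on $[s^*,\infty)$. The left side of (S15) is then at least $\Pr(Z>\sqrt{\gamma\log m})=m^{-\gamma/2+o(1)}$, which is impossible for large $m$. The same holds at $-s^*$, so $\alpha L_m(\pm s^*)<2$.

Since $L_t(s)$ is convex in $s$ and nonincreasing in $t$, it follows that
$$\alpha L_t(s)\le(1+\alpha)/2\qquad\text{for }t\ge m\text{ and }|s|\le(1-\alpha)s^*/4.$$
By (S11), a miss requires $|S_\tau|>(1-\alpha)s^*/4$ or $R_\tau\ge(1-\alpha)/2$. Step 2 and Markov's inequality now give
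$$\Pr(n\le\tau<2n)\le C_q\Big(1\wedge\frac n{m\log m}\Big)^{q/2}+Cn^{-\gamma p}.$$
Take $q=2p/(p-1)$ and substitute into (S14). As $\gamma<1<p$,
$$\mathcal E\le C\sum_{n=m,2m,\dots}\Big\{n^{-\gamma}\Big(1\wedge\frac n{m\log m}\Big)+n^{-\gamma p}\Big\}\le C(m\log m)^{-\gamma}.$$
Finally, $\mathbb E[1\wedge\alpha N_m]\le\alpha$, so (S13) gives the second bound.

**Part (ii).** Here $q$ is the Bernoulli parameter in the statement. Put $s=\sqrt{q(1-q)}$, $k=(1-2q)/s$ and $L=\log(1/\alpha)$. The standardised observations take the values $y_+=q/s$ and $-(1-q)/s$. They satisfy $Y_i^2=1-kY_i$, so $\mathbb EY_i^3=-k$. The assumption on $q$ says that $kL/6>y_+$.

Let $\Pi$ be the point mass at $h=sL/(2\sqrt{m\log m})$, and set
$$b=\frac Lh\Big(1-\frac{kh}2\Big)\frac m{m-1},\qquad\tau'=\inf\{t\ge1:S_t-th/2>b\}.$$
Take $m$ large enough that $b\ge L/(2h)$. If $m\le t=\tau'<\infty$, then $S_t/t>h/2$, and
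$$\widehat\sigma_t^2\le\frac m{m-1}u_t=\frac m{m-1}\Big(1-\frac{kS_t}t\Big)\le\frac{hb}L.$$
Thus $hS_t-th^2/2>L\widehat\sigma_t^2$, which is a miss. This remains true if $\widehat\sigma_t=0$, because $S_t>0$.

The positive root $\theta$ of $\log\mathbb Ee^{\theta Y_1}=\theta h/2$ satisfies $\theta=h+kh^2/3+O(h^3)$, by Taylor expansion. The martingale $e^{\theta(S_t-th/2)}$ tends to zero almost surely, and is at most $e^{\theta(b+y_+)}$ up to time $\tau'$. Optional stopping gives
$$\Pr(\tau'<\infty)\ge e^{-\theta(b+y_+)}=\alpha\exp\{(kL/6-y_+)h+O(1/m)\}.$$
Hoeffding's maximal inequality gives $\Pr(\tau'<m)\le e^{-2s^2b^2/m}\le m^{-2}$. Therefore
$$\mathrm{err}_m(P,\Pi)\ge\alpha+\alpha(kL/6-y_+)h-O(1/m).$$
Since $h\asymp(m\log m)^{-1/2}$, this proves the claim. ∎
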